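# Lower bounds on the failure of increasingness of SVDD and application to the approximation of differential inclusions

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article measures how far noiseless Support Vector Data Description (SVDD) is from increasing, for the inclusion, with the kernel bandwidth. For $N$ points and Gaussian bandwidths $\sigma_1<\sigma_2$, a bound of Aubin-Frankowski and Petit places the narrow estimate within $\sigma_1\sqrt{2\ln N}$ of the wide one. We prove that, for every pair of bandwidths, this distance is asymptotically attained, constant included, in dimension $O(\ln N)$. Increasingness also fails, for every pair of bandwidths, for all nonconstant continuous radial kernels in dimension at least three. The same holds in the plane under regularity conditions met by the Gaussian, Laplacian and Matérn kernels. Finally, for two given Gaussian bandwidths and almost every dataset in dimension at least two, the inclusion holds exactly when the narrow estimate has at most two support vectors.**

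## I. Introduction

Aubin-Frankowski and Petit [1] approximate the graph of a differential inclusion $q'\in F(q)$ by applying the SVDD algorithm ([2], [3]) to a set $X$ of $N$ samples $(q,q')$. The estimate $K_\sigma(X)$ depends on a bandwidth $\sigma$, and one would like a wider kernel to accept whatever a narrower one accepts. They observe numerically that this *increasingness* fails for Gaussian kernels, and they propose to freeze the center of the SVDD ball and inflate its radius. This leaves open how large the failure can be, and whether another kernel would avoid it.

An upper bound is available. The proof of [1, Proposition 1] shows that every point of the Gaussian estimate $K_{\sigma_1}(X)$ is within $\sigma_1\sqrt{2\ln N}$ of $X$. Since $X\subset K_{\sigma_2}(X)$,

$$K_{\sigma_1}(X)\subset K_{\sigma_2}(X)+B\big(0,\sigma_1\sqrt{2\ln N}\big).\tag{1}$$

This uses nothing about the wide estimate except that it contains the data. One could expect much better when $\sigma_2$ is close to $\sigma_1$, or far above it. Our main result (Proposition 1) is that, whatever the ratio $\sigma_2/\sigma_1>1$, not even the constant in (1) can be improved. We then show that the failure is not specific to the Gaussian kernel (Proposition 2), nor to special datasets (Proposition 3).

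To our knowledge, no such lower bounds were known. Support vector clustering [4] sweeps the SVDD bandwidth to explore the data, and [5] enforces nestedness in the regularization parameter through additional constraints. A kernel path algorithm for two-class machines is given in [6]. Worst-case oscillations have been established for regularization paths [7] and for the bandwidth in graph-based learning [8], but they do not concern distances between estimates. With fixed weights, the number of modes of a Gaussian mixture is monotone in the bandwidth on the line [9], and not in higher dimension [10].

Several ingredients are borrowed. Gaussian mixtures on simplices and their products were studied in [10]. Their global maxima are the equilibria of the mean-field Potts model [11]. Replacing a product measure by a random sample is the soft covering idea of information theory [12]. For the Laplacian kernel, transitions on disks related to Lemma 4 are studied in [13].

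Section II fixes the framework. Section III contains the results and their proofs, and Section IV draws the consequences for mode detection.

## II. Comparing SVDD estimates of discrete sets

### A. Notations

Balls $B(x,r)$ are closed, $(e_i)$ is the canonical basis, and $\mathbf 1\triangleq(1,\dots,1)$. The *excess* of a set $A$ over a set $A'$ is $\operatorname{ex}(A,A')\triangleq\sup_{y\in A}\operatorname{dist}(y,A')$. We consider kernels $k_\sigma(x,y)=\varphi(\|x-y\|/\sigma)$ on $\mathbb R^d$.

**Assumption 1.** We have $d\ge2$, and $k_1$ is continuous, positive definite and nonconstant.

By Schoenberg's representation [14], $\varphi$ then has a limit at infinity, and subtracting this limit preserves positive definiteness. Adding a constant to the kernel, or multiplying it by a positive one, does not change SVDD. We therefore normalize $\varphi(0)=1$ and $\varphi(\infty)=0$. Restricted to a plane, the same representation reads

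$$\varphi(r)=\int J_0(\omega r)\,d\mu(\omega),\tag{2}$$

where $J_0$ is the Bessel function and $\mu$ is a probability measure on $(0,\infty)$. The Gaussian kernel is $\varphi(r)=e^{-r^2/2}$.

### B. The SVDD estimate as a superlevel set

Noiseless SVDD computes the smallest ball of the reproducing kernel Hilbert space that contains $\{k_\sigma(x,\cdot)\}_{x\in X}$. Its center $f$ is the element of least norm in the convex hull of these functions, and the accepted points are ([1, Lemma 1])

$$K_\sigma(X)=\{y\mid f(y)\ge\|f\|^2\}.$$

When $f\neq0$, set $U_{\sigma,X}\triangleq f/\|f\|^2$, so that $K_\sigma(X)=\{U_{\sigma,X}\ge1\}$. By the optimality conditions, $U_{\sigma,X}$ is the only function $U=\sum_{x\in X}a_xk_\sigma(x,\cdot)$ with

$$a_x\ge0,\qquad U(x)\ge1,\qquad a_x(U(x)-1)=0\qquad(x\in X).\tag{3}$$

The points with $a_x>0$ are the *support vectors*. We use three elementary facts.

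- **(F1)** Adding points of $K_\sigma(X)$ to $X$ does not change $f$, since the smallest ball already contains their images.
- **(F2)** If $\varphi\ge0$, then (3) gives $a_x\le1$ for all $x$, and hence $a_x\ge1-\sum_{x'\ne x}k_\sigma(x,x')$.
- **(F3)** Where $f\ne0$, the value $U_{\sigma,X}(y)$ depends continuously on the Gram matrix of $(X,y)$. Indeed, the columns of its square root can serve as feature vectors, and the point of least norm of a convex hull depends continuously on the generating points.

For $\theta\in(0,1]$ we also consider the enlarged estimate

$$K^\theta_\sigma(X)\triangleq\{U_{\sigma,X}\ge\theta\}.$$

It corresponds to keeping the center and adding $2(1-\theta)\|f\|^2$ to the squared radius. For the Gaussian kernel, $\theta=0$ would accept the whole space.

### C. Two classical tools

**Theorem 1** (Ellis and Wang [11, Theorem 2.1]; $n=2$ is the Curie–Weiss model)**.** *Let $n\ge2$ and $\ell=n-1$. Set $\beta_c=2$ if $n=2$, and $\beta_c=2\ell\ln\ell/(\ell-1)$ otherwise. For $\beta>\beta_c$, let $m$ be the largest solution of*

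$$m=\frac{1-e^{-\beta m}}{1+\ell e^{-\beta m}}.$$

*Then $\beta\mapsto m$ is an increasing homeomorphism from $(\beta_c,\infty)$ onto $(1-1/\ell,1)$. The global minimizers on $\mathbb R^n$ of $\frac\beta2\|u\|^2-\ln\sum_ie^{\beta u_i}$ are exactly the $n$ points $me_i+\frac{1-m}n\mathbf 1$.*

We also use Chernoff's bounds. If $S$ is a sum of independent random variables with values in $[0,\delta]$, then

$$\mathbb P(S\ge t)\le e^{(2\mathbb ES-t)/\delta},\qquad \mathbb P(S\le\tfrac12\mathbb ES)\le e^{-\mathbb ES/(8\delta)}.\tag{4}$$

## III. Theoretical limits on increasingness

### A. Main result for Gaussian kernels

Write $g(x)\triangleq e^{-\|x\|^2/2}$. After scaling, the wide kernel is $g$ and the narrow one is $g^\tau$, with $\tau=(\sigma_2/\sigma_1)^2$.

Our dataset has two layers. The inner one has just enough points for the narrow estimate to accept the origin. The outer one generates, for the wide kernel, a mixture that peaks on the inner layer, which then receives no weight. To obtain the sharp constant, the outer layer must not need more points than the inner one on the exponential scale. This is the purpose of (iii) below.

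**Lemma 1** (A pair of simplices)**.** *For every $\tau>1$, there exist $n\ge2$, radii $0<r<r'$ and sets $A,A'\subset\mathbb R^n$ of $n$ points each such that:*

*(i) the points of $A$ have norm $r$, and those of $A'$ have norm $r'$;*

*(ii) the function $V(y)\triangleq\frac1n\sum_{b\in A'}g(y-b)$ attains its maximum $M$ exactly on $A$;*

*(iii) for every $a\in A$, $\ \frac1n\sum_{b\in A}g(a-b)^\tau=e^{-\tau r^2/2}\le M$.*

*Proof.* In Theorem 1, use $\xi\triangleq e^{-\beta m}$ as the parameter. It decreases with $\beta$, it ranges over $(0,\ell^{-2})$, and

$$m=\frac{1-\xi}{1+\ell\xi},\qquad\beta=\frac{\ln(1/\xi)}m.$$

Let $v_i\triangleq e_i-\mathbf 1/n$, so that $\|v_i\|^2=\ell/n$ and $\|v_i-v_j\|^2=2$ for $i\ne j$. For $t\ge0$, set

$$A'\triangleq\{\sqrt\beta\,v_i+t\mathbf 1\}_{i\le n},\qquad A\triangleq\{m\sqrt\beta\,v_i+t\mathbf 1\}_{i\le n}.$$

Then (i) holds with $r^2=\beta m^2\ell/n+nt^2$. After a translation along $\mathbf 1$ and the change of variable $y=\sqrt\beta\,u$, the function $-\ln V$ is that of Theorem 1 plus a constant. This gives (ii).

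Since $M=\max_u\frac1n\sum_ie^{-\beta\|u-e_i\|^2/2}$, the number $M$ decreases with $\beta$, and so increases with $\xi$. Evaluating $V$ on $A$ and using $e^{-x}\ge1-x$, we obtain

$$nM=(1+\ell\xi)\exp\Big(-\frac{\ell n\,\xi^2\ln(1/\xi)}{2(1+\ell\xi)(1-\xi)}\Big)\ge1+\ell\,\gamma(\xi),$$

where

$$\gamma(\xi)\triangleq\xi\Big(1-\frac{n\,\xi\ln(1/\xi)}{2(1-\xi)}\Big).$$

Put $w\triangleq e^{-\tau\beta m^2}=\xi^{\tau m}$. The average in (iii) equals $(1+\ell w)/n$, while $e^{-\tau r^2/2}=w^{\ell/(2n)}e^{-\tau nt^2/2}$. Hence (iii) holds for a suitable $t$ as soon as

$$1+\ell w\le n\,w^{\ell/(2n)}\qquad\text{and}\qquad1+\ell w\le nM.\tag{5}$$

The second condition holds if $w\le\gamma(\xi_0)$ for some $\xi_0\le\xi$.

*Case $\tau\le9/7$.* Choose $\ell\ge8$ with $\frac{\ell+2}\ell<\tau\le\frac{\ell+1}{\ell-1}$. At the endpoint $\xi=\ell^{-2}$ we have $m=1-1/\ell$, so

$$\ell^{-2-2/\ell}\le w<\ell^{-2}e^{-x},\qquad x\triangleq\frac{2(\ell-2)\ln\ell}{\ell^2}.$$

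Thus $nw^{\ell/(2n)}\ge1+1/\ell>1+\ell w$. For $\ell\ge8$ we have $x\ge\frac{21}{16}\frac{\ln\ell}{\ell-1}$ and $\frac x2\le\frac{\ln\ell}{\ell+2}\le0.21$. Therefore

$$1-e^{-x}\ge x\Big(1-\frac x2\Big)>\frac{\ln\ell}{\ell-1},$$

which gives $w<\ell^{-2}\big(1-\frac{\ln\ell}{\ell-1}\big)=\gamma(\ell^{-2})$. Both strict inequalities persist for $\xi$ slightly below $\ell^{-2}$, and (5) follows.

*Case $\tau>9/7$.* Fix $\ell$, $w$ and $\xi_0$ as in a row of Table I. Then (5) holds for all $\xi\in[\xi_0,\ell^{-2})$. As $\xi$ runs through this interval, the continuous function $\tau=\ln(1/w)/(m\ln(1/\xi))$ takes every value in the last column. The two rows cover $(9/7,\infty)$. □

TABLE I: Parameters for $\tau>9/7$

| $\ell$ | $w$ | $\xi_0$ | $1+\ell w$ | $nw^{\ell/(2n)}$ | $\gamma(\xi_0)$ | values of $\tau$ |
|---|---|---|---|---|---|---|
| 4 | $1/45=0.0222\ldots$ | $1/32$ | $1.0888\ldots$ | $1.0906\ldots$ | $0.0225\ldots$ | $[1.276,\,1.83]$ |
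| 1 | $1/10$ | $1/6$ | $1.1$ | $1.1246\ldots$ | $0.1069\ldots$ | $[1.8,\,\infty)$ |

**Proposition 1** (Main result: optimality of (1) for all bandwidths)**.** *Consider the Gaussian kernel. Let $0<\sigma_1<\sigma_2$, $\epsilon\in(0,1)$ and $\theta\in(0,1]$. For every large enough $N$, there is a set $X\subset\mathbb R^d$ of at most $N$ points such that*

$$\operatorname{ex}\big(K_{\sigma_1}(X),K^\theta_{\sigma_2}(X)\big)\ge(1-\epsilon)\,\sigma_1\sqrt{2\ln N}.\tag{6}$$

*One can take $d\le C\ln N$, where $C$ depends only on $\sigma_2/\sigma_1$.*

*Proof.* Scale so that $\sigma_2=1$ and $\sigma_1=\tau^{-1/2}$, and apply Lemma 1. For a large integer $D$, set

$$\varrho\triangleq r\sqrt D,\qquad L\triangleq\lceil D^2e^{\tau\varrho^2/2}\rceil,\qquad L'\triangleq\lceil D^7M^{-D}\rceil.$$

By (iii), $M^{-D}\le e^{\tau\varrho^2/2}$. Therefore, as $D\to\infty$,

$$2\ln(L+L')=(1+o(1))\,\tau\varrho^2.\tag{7}$$

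*Step 1: sampling the two layers.* Draw $x_1,\dots,x_L$ uniformly in $A^D$ and $z_1,\dots,z_{L'}$ uniformly in $(A')^D$, all independently. These points of $\mathbb R^{nD}$ have norms $\varrho$ and $r'\sqrt D$ respectively. Let $S(y)\triangleq\sum_jg(y-z_j)$. We claim that, with probability tending to one,

$$\sum_{i'\ne i}g(x_i-x_{i'})^\tau\le3D^2,\qquad\sum_{j'\ne j}g(z_j-z_{j'})\le3D^7\qquad\text{for all }i,j,\tag{8}$$

$$D^7/2\le S(x_i)\le3D^7\qquad\text{for all }i,\tag{9}$$

$$S(y)<\theta\qquad\text{whenever }\|y\|\le(1-\epsilon/2)\varrho.\tag{10}$$

The Gaussian factorizes over the $D$ blocks of coordinates. Conditionally on $x_i$ or $z_j$, Lemma 1 shows that the sums in (8) have means at most $D^2+1$ and $D^7+1$, and that $S(x_i)$ has mean in $[D^7,D^7+1]$. By (4), each inequality in (8) and (9) fails with probability at most $e^{2-D^2}$. There are only $e^{O(D)}$ of them.

For (10), fix $y=(y_1,\dots,y_D)$ in the ball considered. At least $\epsilon D/2$ blocks satisfy $\|y_p\|^2\le(1-\epsilon/2)r^2$. By (i), (ii) and compactness, such blocks have $V(y_p)\le\zeta M$ for some $\zeta<1$ independent of $D$ and $y$. Hence

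$$\mathbb ES(y)=L'\prod_pV(y_p)\le(D^7+1)\,\zeta^{\epsilon D/2}\longrightarrow0.$$

Each term of $S(y)$ is at most $\delta\triangleq e^{-\epsilon^2\varrho^2/8}$, because $\|z_j\|\ge\varrho$. For large $D$, (4) gives

$$\mathbb P\big(S(y)\ge\theta/2\big)\le e^{-\theta/(4\delta)},$$

which is doubly exponentially small in $D$. The function $S$ is $L'$-Lipschitz, and the ball has a $\theta/(2L')$-net of cardinality $e^{O(D^2)}$. A union bound over this net proves (10). We now fix a sample satisfying (8)–(10).

*Step 2: separating the points.* In some dimension $O(D)$, there exist $\max(L,L')$ unit vectors $u_i$ with $\|u_i-u_j\|^2\ge3/2$ for $i\neq j$. Normalized random sign vectors have this property, by Hoeffding's inequality. Define $h,h'>0$ by

$$e^{\tau h^2/2}=D^2/2,\qquad e^{h'^2/2}=D^5/2,$$

and set

$$\tilde x_i\triangleq(x_i,hu_i,0),\qquad\tilde z_j\triangleq(z_j,0,h'u_j).$$

Let $Z\triangleq\{\tilde z_j\}_j$ and $X\triangleq Z\cup\{\tilde x_i\}_i$. These are $L+L'$ distinct points in dimension $O(D)$.

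*Step 3: the wide estimate.* By (8),

$$\sum_{j'\ne j}g(\tilde z_j-\tilde z_{j'})\le3D^7(D^5/2)^{-3/2}\longrightarrow0.$$

So, by (F2), all the weights of $U_{1,Z}$ lie in $[1/2,1]$ for large $D$. Since $\tau>1$, we have $e^{-(h^2+h'^2)/2}\ge4/D^7$, and (9) yields

$$U_{1,Z}(\tilde x_i)\ge\frac12\cdot\frac4{D^7}\cdot S(x_i)\ge1.$$

By (F1), $U_{1,X}=U_{1,Z}$. If $\tilde y$ has first component $y\in\mathbb R^{nD}$, then $U_{1,Z}(\tilde y)\le S(y)$. Thus (10) gives

$$\operatorname{dist}\big(0,K_1^\theta(X)\big)\ge(1-\epsilon/2)\varrho.\tag{11}$$

*Step 4: the narrow estimate.* We have $\|x_i-z_j\|\ge(r'-r)\sqrt D$. By (8) and (9),

$$\sum_{x\in X\setminus\{\tilde x_i\}}g(\tilde x_i-x)^\tau\le3D^2(D^2/2)^{-3/2}+3D^7e^{-(\tau-1)(r'-r)^2D/2}\longrightarrow0.$$

By (F2), each $\tilde x_i$ has weight at least $1/2$ in $U_{\sigma_1,X}$. Hence

$$U_{\sigma_1,X}(0)\ge\frac L2\,e^{-\tau\varrho^2/2}\,e^{-\tau h^2/2}\ge1,$$

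that is, $0\in K_{\sigma_1}(X)$.

Given $N$, take the largest $D$ with $L+L'\le N$. By (7), $\varrho=(1+o(1))\sigma_1\sqrt{2\ln N}$ and $D=O(\ln N)$. Inequality (11) then gives (6). □

### B. General radial kernels

We now fix the dimension and let the kernel be arbitrary. Call *pattern* a finite set $P$ with $U_{1,P}(0)>1$. The idea is to hide a small copy of a pattern inside a wide estimate, with its origin left outside.

**Lemma 2** (Hiding a pattern)**.** *Under Assumption 1, let $P$ be a pattern and $j\geq1$ an integer. There exist $\eta,T>0$ with the following property. Let $\lambda,\sigma>0$, let $Z$ be a set of $j$ points and $p$ a further point, and suppose that these $j+1$ points are at mutual distances at least $T\lambda$. If some orthogonal map $Q$ satisfies*

$$\operatorname{ex}\big(p+\lambda QP,\,K_\sigma(Z)\big)\le\eta\lambda,$$

*then there is a set $X$ of at most $j+|P|$ points with $p\in K_\lambda(X)$ and $K_\sigma(X)=K_\sigma(Z)$.*

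*Proof.* Move each point of $p+\lambda QP$ by at most $\eta\lambda$ into $K_\sigma(Z)$, and add the resulting points to $Z$ to form $X$. By (F1), $K_\sigma(X)=K_\sigma(Z)$.

As $\eta\to0$ and $T\to\infty$, the Gram matrix of $(X,p)$ at bandwidth $\lambda$ converges, uniformly in all the choices, to a block-diagonal matrix. Its blocks are the Gram matrix of $(P,0)$ at bandwidth $1$ and the identity of size $j$. For this limit the conditions (3) decouple, so the value of $U$ at $p$ is $U_{1,P}(0)>1$. We conclude by (F3). □

To find patterns without any smoothness, we use circles. Let $\Gamma(R,r)$ be the mean of $\varphi(\|x-y\|)$ over the circle $\|x\|=R$ of a plane, where $y$ is a point of that plane with $\|y\|=r$. Set $E(R)\triangleq\Gamma(R,R)$.

For a regular polygon inscribed in this circle, uniform weights are optimal by symmetry and convexity. As the number of vertices grows, convergence of Riemann sums gives, at bandwidth $1$,

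$$f(y)-\|f\|^2\longrightarrow\Gamma(R,\|y\|)-E(R),\tag{12}$$

locally uniformly in $(R,y)$.

**Lemma 3** (Existence of planar patterns)**.** *Under Assumption 1, for every $R_0>0$, uniformly in $R,r\ge R_0$ as $|R-r|\to0$,*

$$W(R,r)\triangleq E(R)+E(r)-2\Gamma(R,r)=o(|R-r|).\tag{13}$$

*Moreover, every plane through the origin contains a pattern.*

*Proof.* By (2) and the product formula for $J_0$, we have $\Gamma(R,r)=\int J_0(\omega R)J_0(\omega r)\,d\mu(\omega)$. Hence

$$W(R,r)=\int\big(J_0(\omega R)-J_0(\omega r)\big)^2d\mu(\omega).$$

Both $|J_0(u)|$ and $|J_0'(u)|$ are bounded by a constant times $u^{-1/2}$. With $t=|R-r|$, it follows that

$$\frac{W(R,r)}t\le C_{R_0}\int\min\Big(\omega t,\frac1{\omega t}\Big)d\mu(\omega).$$

This tends to $0$ by dominated convergence, which proves (13).

Suppose that $\Gamma(R,r)\le E(R)$ for all $R,r>0$. As $\Gamma$ is symmetric, we get $|E(R)-E(r)|\le W(R,r)$, so $E$ has zero derivative on $(0,\infty)$. This contradicts $E(0^+)=1$ and $E(\infty)=0$. Thus $\Gamma(R,r)>E(R)$ for some $R,r$, and by (12) a translate of a regular polygon is a pattern. □

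Planar kernels with a cusp at the origin need a separate argument, under the following hypothesis.

**Assumption 2.** The function $\varphi$ is nonincreasing and real-analytic on $(0,\infty)$, and $r\varphi'(r)$ is monotone on some interval $(0,r_0)$.

**Lemma 4** (Small holes in the plane)**.** *Let $d=2$ and let Assumptions 1 and 2 hold. There exist a regular polygon with vertex set $Z$ on the unit circle, radii $0<\rho<\rho'<1$ and numbers $0<R_*<R^*$ such that:*

*(i) for $R\in[R_*,R^*]$, the set $K_{1/R}(Z)$ contains the annulus $\rho\le\|y\|\le\rho'$;*

*(ii) the function $H(R)\triangleq\operatorname{ex}(B(0,\rho'),K_{1/R}(Z))$ is continuous on $[R_*,R^*]$, and $H(R_*)=0<H(R^*)$.*

*Proof.* *Small disks are accepted.* The nonpositive monotone function $r\varphi'(r)$ tends to $0$ at $0$, since $\varphi$ is bounded. It is therefore nonincreasing on $(0,r_0)$. So the planar Laplacian $(r\varphi')'/r$ is nonpositive there, and its zeros are isolated by analyticity.

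For $R\le R_0\triangleq r_0/2$, the function $y\mapsto\Gamma(R,\|y\|)$ is thus superharmonic and not harmonic in the disk of radius $R$. It equals $E(R)$ on the boundary. By the strong minimum principle,

$$\Gamma(R,r)>E(R)\qquad(0\le r<R\le R_0).\tag{14}$$

*Some center is rejected.* We have $\Gamma(R,0)=\varphi(R)$ and $E(R)=\frac2\pi\int_0^{\pi/2}\varphi(2R\sin\alpha)\,d\alpha$. Frullani's formula gives $\int_0^\infty(\varphi(R)-\varphi(cR))\,dR/R=\ln c$, with an integrand of constant sign. As $\ln(2\sin\alpha)$ is integrable, Fubini's theorem applies, and

$$\int_0^\infty\big(\varphi(R)-E(R)\big)\frac{dR}R=\frac2\pi\int_0^{\pi/2}\ln(2\sin\alpha)\,d\alpha=0.$$

In view of (14), there is $R_1>R_0$ with $\Gamma(R_1,0)<E(R_1)$.

*An annulus is always accepted.* Since $\varphi$ is nonincreasing, as $t\uparrow1$ and uniformly for $R\in[R_0,R_1]$,

$$\frac{E(tR)-E(R)}{1-t}\ge\frac2\pi\int_{\pi/6}^{\pi/2}2R\sin\alpha\,|\varphi'(2R\sin\alpha)|\,d\alpha-o(1).$$

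The integral is continuous in $R$, and positive by analyticity. Now

$$2\big(\Gamma(R,tR)-E(R)\big)=E(tR)-E(R)-W(R,tR).$$

By (13), there is $\rho\in(0,1)$ such that this is positive for all $t\in[\rho,1)$ and $R\in[R_0,R_1]$.

*Birth of a hole.* Let $\rho'\triangleq(1+\rho)/2$ and $\mathbb D\triangleq B(0,\rho')$. Let $\Psi(R,y)$ denote $f(y)-\|f\|^2$ for the polygon $Z$ at bandwidth $1/R$. By (12) and scaling, if $Z$ has enough vertices, then:

- $\Psi(R_0,\cdot)>0$ on $\mathbb D$;
- $\Psi(R_1,0)<0$;
- $\Psi(R,\cdot)>0$ on the annulus, for all $R\in[R_0,R_1]$.

Let $R_*\triangleq\inf\{R\ge R_0\mid H(R)>0\}$, which lies in $(R_0,R_1)$. By continuity, $\Psi(R_*,\cdot)\ge0$ on $\mathbb D$, so $H(R_*)=0$. This analytic function is not identically zero, so it is positive on a dense subset of $\mathbb D$. Any finite part of that subset remains accepted for $R$ near $R_*$. Hence $H$ is continuous at $R_*$.

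The boundary of $\mathbb D$ is accepted, so $H(R)=\operatorname{ex}(\mathbb D,\{y\in\mathbb D\mid\Psi(R,y)\ge0\})$. As $\Psi$ is analytic near the compact set $[R_0,R_1]\times\mathbb D$, the function $H$ is globally subanalytic on $[R_0,R_1]$. Such a function has finitely many discontinuities (the monotonicity theorem, see [15]). It remains to take $R^*>R_*$ close enough to $R_*$, with $H(R^*)>0$. □

**Proposition 2** (Failure of increasingness for radial kernels)**.** *Under Assumption 1, suppose that one of the following holds:*

*(a) $d\ge3$;*

*(b) $d=2$ and $\liminf_{r\to0}(1-\varphi(r))/r=0$;*

*(c) $d=2$ and Assumption 2 holds.*

*Then there exist $c>0$ and $N_0$, depending only on the kernel, such that for all $0<\sigma_1<\sigma_2$ some set $X\subset\mathbb R^d$ of at most $N_0$ points satisfies*

$$\operatorname{ex}\big(K_{\sigma_1}(X),K_{\sigma_2}(X)\big)\ge c\,\min(\sigma_1,\ \sigma_2-\sigma_1).\tag{15}$$

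*Proof.* Let $\Delta(s)$ be the supremum of $\operatorname{ex}(K_1(X),K_s(X))$ over the sets of at most $N_0$ points. By scaling, the same supremum for the bandwidths $\lambda$ and $s\lambda$ is $\lambda\Delta(s)$.

It suffices to find $N_0$, $\eta>0$ and $s_0>1$ with $\Delta(s)\ge\eta$ for all $s\ge s_0$. Indeed, if $1<s<s_0$, choose $j$ with $s_0\le s^j<s_0^2$. The triangle inequality for the excess gives

$$\eta\le\Delta(s^j)\le(1+s+\dots+s^{j-1})\,\Delta(s)\le\frac{s_0^2}{s-1}\,\Delta(s),$$

and (15) follows with $c=\eta/(2s_0^2)$.

*Cases (a) and (b).* We first find a pattern in a hyperplane $e^\perp$, with $\|e\|=1$. In case (a), Lemma 3 provides it.

In case (b), $\psi\triangleq1-\varphi$ is not subadditive. Otherwise $\psi(\lfloor x/r\rfloor r)\le x\,\psi(r)/r$ for all $x,r>0$, which forces $\psi=0$. Take $a,b>0$ with $\psi(a+b)>\psi(a)+\psi(b)$. The set $\{-ae_1,be_1\}$ is a pattern, because

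$$f(0)-\|f\|^2=\tfrac12\big(\psi(a+b)-\psi(a)-\psi(b)\big)>0.$$

In both cases, a small translation gives a pattern $P$ and $\kappa>0$ with $\langle x,e\rangle=-\kappa$ on $P$. The compact set $K\triangleq K_1(P)$ contains a ball $B(0,\rho)$ with $0<\rho<\kappa$. Take $\eta,T$ from Lemma 2 with $j=|P|$, and let $\lambda=1/s$.

We slide this ball in the direction $e$. Let $t>0$ be the first value for which $\operatorname{ex}(B(te,\rho),K)=\eta\lambda$, and let $p$ attain this excess. The point $p$ lies on the boundary of the ball, for otherwise it would belong to an earlier ball. Choose an orthogonal $Q$ with $Qe=(p-te)/\rho$. For $x\in P$ and small $\lambda$,

$$\|p+\lambda Qx-te\|^2=\rho^2-2\rho\kappa\lambda+\lambda^2\|x\|^2\le\rho^2.$$

Hence $\operatorname{ex}(p+\lambda QP,K)\le\eta\lambda$. Moreover $\operatorname{dist}(p,P)\ge\kappa-\rho$, so Lemma 2 applies with $Z=P$ and $\sigma=1$ for all large $s$. It gives a set $X$ of at most $2|P|$ points with $p\in K_\lambda(X)$ and $\operatorname{dist}(p,K_1(X))=\eta\lambda$. Thus $\Delta(s)\ge\eta$.

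*Case (c).* Take $P$ from Lemma 3, $Z$ from Lemma 4, and $\eta,T$ from Lemma 2 with $j=|Z|$. For large $s$, the intermediate value theorem gives $R\in[R_*,R^*]$ with $RH(R)=\eta/s$. Set $\sigma=1/R$ and $\lambda=\sigma/s$, so that $H(R)=\eta\lambda$.

Let $p$ attain the excess $H(R)$. By Lemma 4(i), $\|p\|\le\rho$, so $\operatorname{dist}(p,Z)\ge1-\rho$. For large $s$, the set $p+\lambda P$ lies in $B(0,\rho')$, hence within $\eta\lambda$ of $K_\sigma(Z)$. Lemma 2 applies, and again $\Delta(s)\ge\eta$, with $N_0=|Z|+|P|$. □

Case (b) covers every kernel differentiable at the origin. Case (c) covers the Laplacian kernel, the kernels $e^{-r^\alpha}$ with $0<\alpha\le1$, and the remaining Matérn kernels.

If $\varphi\ge0$, then (F2) gives $U_{\sigma,X}\le\sum_xk_\sigma(x,\cdot)$. The excess for $N_0$ points is then at most a constant times $\sigma_1$, so (15) has the optimal order when $\sigma_2\ge2\sigma_1$.

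The condition $d\ge2$ cannot be dropped. For the Laplacian kernel on the line, $U_{\sigma,X}$ is strictly convex between consecutive support vectors and decays beyond the extreme ones. Hence $K_\sigma(X)=X$ for every $\sigma$.

### C. Further results

The datasets above are built to make the excess large. For differentiable kernels, a mere failure of inclusion is far more common, for the following reason. If $U_1,U_2$ are differentiable and $U_1(x)=U_2(x)=1$, then

$$\{U_1\ge1\}\subset\{U_2\ge1\}\ \Longrightarrow\ \nabla U_1(x)\wedge\nabla U_2(x)=0.\tag{16}$$

Indeed, if the gradients were independent, some direction would increase $U_1$ and decrease $U_2$.

**Proposition 3** (Generic Gaussian datasets)**.** *Consider the Gaussian kernel, and fix $d\ge2$, $N\ge2$ and $0<\sigma_1<\sigma_2$. For Lebesgue-almost every $X\in(\mathbb R^d)^N$, we have $K_{\sigma_1}(X)\subset K_{\sigma_2}(X)$ if and only if $X$ has at most two support vectors at bandwidth $\sigma_1$.*

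*Proof.* A single support vector would accept only itself, so there are at least two at every bandwidth.

Suppose that there are exactly two at $\sigma_1$, say $Y=\{\pm ae_1\}$ after an isometry. The condition $y\in K_\sigma(Y)$ reads

$$\frac{a^2-\|y\|^2}2\ge\int_{a|y_1|}^{a^2}\tanh(u/\sigma^2)\,du.$$

It fails when $|y_1|>a$, because $\tanh\le1$. When $|y_1|\le a$, its right-hand side is nonincreasing in $\sigma$. So $X\subset K_{\sigma_1}(Y)\subset K_{\sigma_2}(Y)$, and (F1) gives the inclusion for $X$.

Conversely, for a nonempty index set $S$ and $\nu\in\{1,2\}$, let $U_\nu^S$ be the linear combination of the $k_{\sigma_\nu}(x_j,\cdot)$, $j\in S$, that equals $1$ at these $x_j$. Gaussian Gram matrices are invertible, so $U_\nu^S$ depends analytically on $X$ in the connected open set of $N$-tuples of distinct points. We claim that none of the following functions of $X$ vanishes identically:

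- $U_1^S(x_i)-1$, for $i\notin S$;
- $\nabla U_1^S(x_i)\wedge\nabla U_2^{S'}(x_i)$, for $i\in S\cap S'$, $|S|\ge3$ and $|S'|\ge2$.

For the first, send $x_i$ to infinity. For the second, choose $j\in S'\setminus\{i\}$ and $l\in S\setminus\{i,j\}$. Put $x_i=0$, $x_l=Te_1$ and $x_j=2Te_2$, and send the other points to infinity, far from each other. As $T\to\infty$, the remaining weights tend to $1$. With $c_\nu(r)\triangleq r\sigma_\nu^{-2}e^{-r^2/(2\sigma_\nu^2)}$, the coefficient of $e_1\wedge e_2$ is

$$(1+o(1))\,c_1(T)c_2(2T)-O\big(c_1(2T)c_2(T)\big).$$

The first term dominates because $\sigma_1<\sigma_2$, which proves the claim.

Discard the zero sets of these finitely many functions, which are null sets. Let $S_1,S_2$ index the support vectors at $\sigma_1,\sigma_2$, and assume that the inclusion holds. Take a vertex $x_i$ of the convex hull of $\{x_j\}_{j\in S_2}$. The gradient of $U_{\sigma_2,X}$ at $x_i$ is a positive combination of the $x_j-x_i$, $j\in S_2\setminus\{i\}$, so it is nonzero. Thus $x_i$ is not interior to $K_{\sigma_2}(X)$, nor therefore to $K_{\sigma_1}(X)$. Hence $U_1^{S_1}(x_i)=1$, so $i\in S_1$. By (16) the wedge product vanishes, which forces $|S_1|\le2$. □

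One may also compare two kernels that are not dilations of each other, as in [1, Proposition 2].

**Proposition 4** (Rigidity on three points)**.** *Let $\varphi_1,\varphi_2$ be normalized radial kernels satisfying Assumption 1, of class $C^1$ on $\mathbb R^d$, with negative derivatives on $(0,\infty)$. If the estimate for $\varphi_1$ is contained in the estimate for $\varphi_2$ for every set of three points, then $\varphi_1=\varphi_2$.*

*Proof.* Fix $r>0$. Consider a triangle with sides $a,b,c$ close to $r$ and opposite vertices $x_a,x_b,x_c$. For either kernel, write $\psi=1-\varphi$.

The image triangle has squared sides $2\psi(a),2\psi(b),2\psi(c)$ and is acute. So $f$ is its circumcenter, whose weight on $x_b$ is proportional to $\psi(b)(\psi(a)+\psi(c)-\psi(b))$, and symmetrically for the other vertices. Decompose $\nabla f(x_a)$ along the unit vectors pointing to $x_b$ and to $x_c$. The ratio of the two coefficients is

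$$\frac{\psi(b)\psi'(c)}{\psi(c)\psi'(b)}\cdot\frac{\psi(a)+\chi}{\psi(a)-\chi},\qquad\chi\triangleq\psi(c)-\psi(b).$$

By (16), this ratio is the same for both kernels. So is its logarithmic derivative in $a$, namely $-2\chi\psi'(a)/(\psi(a)^2-\chi^2)$. Set $a=b=r$, divide by $c-r$ and let $c\to r$. We find that $(\psi'(r)/\psi(r))^2$ is the same for both kernels. As $\psi'>0$, the quotient $\psi_1/\psi_2$ is constant, and it tends to $1$ at infinity. □

## IV. Application to the approximation of differential inclusions

The detection rule of [1] discards a mode when a measured pair $(q,q')$ leaves the estimate of its graph. By Hermite interpolation, every finite subset of an even-dimensional space consists of samples $(q,q')$ of a trajectory of $q'=u$ with bounded input. Our examples therefore belong to this setting. In Proposition 1, a zero coordinate can be appended to make $d$ even without affecting (6).

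Widening the kernel may thus discard a mode that was previously retained. For Gaussian kernels, dilating the wide estimate by $\sigma_1\sqrt{2\ln N}$ prevents this, by (1). Proposition 1 shows that no smaller fixed fraction of this tolerance is valid in all dimensions, even when combined with any fixed lowering $\theta>0$ of the acceptance level. In the worst case, the wide estimate is asymptotically no closer to the narrow one than the raw samples are.

In the speed–acceleration plane, a Gaussian kernel with diagonal covariance becomes radial after rescaling the axes. Proposition 3 then applies to any data having a joint density. For a given pair of bandwidths, the inclusion almost surely fails as soon as the narrow estimate has three or more support vectors. This is consistent with the observation of [1], whose simulations involve between 10 and 30 of them.

## V. Conclusion and perspectives

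For every ratio of Gaussian bandwidths, the set-consistency radius of [1] is asymptotically the exact worst-case failure of increasingness when the dimension may grow like $\ln N$. From dimension three on, no nonconstant continuous radial kernel has the increasingness property. Three questions are left open: the planar kernels with a cusp that do not satisfy Assumption 2, the exact order of the excess in fixed dimension as $\sigma_2/\sigma_1\to1$, and the extension to SVDD with slack variables.
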